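# STUDENTIZATION IN FIXED DESIGN REGRESSION UNDER ASSOCIATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_{ni}=g(x_{ni})+\xi_i$, where $g$ is continuous on a compact subset of $\mathbb R^d$, and the errors are centered, stationary and associated, with a moment of order above two and summable covariances. Roussas (2001) proved asymptotic normality of a linear estimate of $g(x)$, standardized by its unknown standard deviation, for both signs of association. We determine when this standard deviation can be estimated, assuming that the variance is of the order of the sum of the squared weights. Under negative association this is always possible. Under positive association, for uniformly negligible weights having a regression spectrum, it is possible if and only if the number of replicated observations tends to infinity or the spectrum has a bounded density. Otherwise no method gives valid confidence intervals, at a level above one half, whose length is always of the usual order.

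For the equispaced design on $[0,1]$, Hölder functions of order at most one, bounded fourth moments and polynomial covariance tails, we also find the minimax rates for the long-run variance. Under negative association one estimate attains all these rates, up to at most a logarithmic factor. Under positive association, adapting to just two classes can cost a power of $n$.

*Key words and phrases:* Fixed design regression, association, Studentization, long-run variance, regression spectrum, replication, minimax lower bound, adaptation.

## 1 Introduction

Let $S\subset\mathbb R^d$ be compact, and let $C(S)$ be the space of continuous functions on $S$ with the supremum norm. At known points $x_{ni}\in S$ one observes

$$Y_{ni}=g(x_{ni})+\xi_i,\qquad 1\le i\le n,\tag{1.1}$$

where $g\in C(S)$ is unknown. The errors are strictly stationary and centered, $\mathcal E|\xi_1|^{2+\delta}<\infty$ for some $\delta>0$, and the covariances $c_j=Cov(\xi_1,\xi_{1+|j|})$ satisfy $\|c\|=\sum_{j\in\mathbb Z}|c_j|<\infty$. Among such error laws, $\mathcal P^+$ denotes the positively associated ones and $\mathcal P^-$ the negatively associated ones.

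The value of $g$ at a given point is estimated by $g_n=\sum_iw_{ni}Y_{ni}$, with known real weights. Put $w_{ni}=0$ outside $1\le i\le n$, and suppose that $W_n=\sum_iw_{ni}^2>0$. Then $\sigma_n^2=Var(g_n)=W_nv_n$, where

$$v_n=\sum_jc_j\rho_n(j),\qquad \rho_n(j)=W_n^{-1}\sum_iw_{ni}w_{n,i+j}.\tag{1.2}$$

Roussas (2001) showed that $(g_n-\mathcal Eg_n)/\sigma_n\xrightarrow{d}N(0,1)$ for errors in $\mathcal P^+\cup\mathcal P^-$, provided $\max_i|w_{ni}|$ is both $O(n^{-1})$ and $O(\sigma_n^2)$. These conditions imply $\liminf v_n>0$. Related limit theorems for general weights are in Peligrad and Utev (1997). To use any such theorem, $\sigma_n$ must be replaced by a statistic. We ask how far this improvement is possible with no further assumption on $g$ or on the errors. The sign of the association, immaterial for the limit theorem, turns out to be decisive.

For a constant mean, the long-run variance $\tau^2=\sum_jc_j$ of a positively associated sequence was estimated by Peligrad and Suresh (1995). For trends of prescribed smoothness, and other kinds of dependence, see Robinson (1997) and Wu and Zhao (2007). Chan (2022) developed a general theory for means that are Lipschitz apart from jumps, and Yap (2026) studies conservative variance estimates under heterogeneous means. With independent errors, the effect of a rough mean on variance estimation was determined by Wang et al. (2008). We borrow their device of hiding a random perturbation in the mean.

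The practical difficulty of separating trend from correlation is reviewed in Opsomer et al. (2001). Impossibility results for long-run variances were given by Pötscher (2002), who requires uniformity over the model, and by Müller (2007), who admits nonstationary processes. In Section 3, neither uniformity nor nonstationarity is involved: failure occurs at a fixed $g$ and a fixed, finitely dependent, stationary error law. To our knowledge, the characterization given there, and the dependence of estimability and adaptation on the sign of the association, are new.

Negative association is treated in Section 2 and positive association in Section 3. Section 4 contains the minimax rates and the results on adaptation. Two definitions are needed first.

**Definition 1.1.** Random variables (r.v.s) are *positively associated* (PA) if any two bounded coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. They are *negatively associated* (NA) if this covariance is nonpositive whenever the functions depend on disjoint sets of the r.v.s.

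**Definition 1.2.** *Studentization is possible over* a class $\mathcal P$ if there are statistics $\hat\sigma_n>0$, which may depend on the design and the weights, such that $\hat\sigma_n/\sigma_n\xrightarrow{P}1$ for every $g\in C(S)$ and every law in $\mathcal P$ with $\liminf v_n>0$.

For this it suffices to find statistics with $\hat v_n-v_n\xrightarrow{P}0$, and to take $\hat\sigma_n^2=W_n\max(\hat v_n,1/n)$.

We use the elementary bound

$$Var\Big(\sum_ia_i\xi_i\Big)\le\|c\|\sum_ia_i^2,\tag{1.3}$$

and two standard facts (Bulinski and Shashkin (2007), Chapter 1). First, nondecreasing functions of independent PA families, in particular of independent r.v.s, are PA. Second, if the errors are PA or NA, $I$ and $J$ are disjoint finite sets, and $F,H$ are Lipschitz in each coordinate with constants $a,b$, then

$$|Cov(F(\xi_i,i\in I),H(\xi_j,j\in J))|\le ab\sum_{i\in I}\sum_{j\in J}|c_{i-j}|.\tag{1.4}$$

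Limits refer to $n\to\infty$, and the constant $C$ may change from line to line. We write $Y,\xi,\mathbf g$ for the vectors with coordinates $Y_{ni},\xi_i,g(x_{ni})$, and $|\cdot|$ for the Euclidean norm.

## 2 Studentization under Negative Association

**Theorem 2.1.** For every design there are statistics $\tilde c_j$ such that, for all $g\in C(S)$ and all laws in $\mathcal P^-$,

$$\sum_{j\in\mathbb Z}|\tilde c_j-c_j|\xrightarrow{P}0.\tag{2.1}$$

Consequently, Studentization is possible over $\mathcal P^-$ for every choice of weights.

Thus, for NA errors and continuous $g$, the limit theorem of Roussas (2001) holds with $\hat\sigma_n$ in place of $\sigma_n$. The following lemma, and the construction after it, apply to both signs.

**Lemma 2.1.** For each law in $\mathcal P^+\cup\mathcal P^-$ there are $C,\gamma>0$ with the following property. For any family of at most $m$ pairs $(s_k,t_k)$, in which the $s_k$ are distinct and the $t_k$ are distinct,

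$$\mathcal E\Big|\sum_k(\xi_{s_k}\xi_{t_k}-c_{s_k-t_k})\Big|\le Cm^{1-\gamma}.$$

**Proof.** Let $T=m^{1/8}$ and $\bar\xi_i=\max(-T,\min(\xi_i,T))$. Then

$$\mathcal E|\xi_s\xi_t-\bar\xi_s\bar\xi_t|\le2T^{-\delta}\mathcal E|\xi_1|^{2+\delta}.$$

The truncated product is bounded by $T^2$ and is $2T$-Lipschitz in each coordinate, even if $s=t$. Each pair shares an index with at most two other pairs. Applying (1.4) to the remaining ones gives

$$Var\Big(\sum_k\bar\xi_{s_k}\bar\xi_{t_k}\Big)\le3mT^4+16mT^2\|c\|\le Cm^{3/2}.$$

Take $\gamma=\min(\delta/8,1/4)$. ■

For $y\in\mathbb R^n$ put $\hat c_j(y)=n^{-1}\sum_{i=1}^{n-|j|}y_iy_{i+|j|}$, and let $L_n=\lceil\log n\rceil$. By the lemma,

$$\sum_{|j|\le L_n}|\hat c_j(\xi)-c_j|\xrightarrow{P}0.\tag{2.2}$$

Partition $S$ into at most $\sqrt n$ cells whose largest diameter tends to $0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that averages the coordinates belonging to each cell. The residuals are

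$$R=Y-\Pi Y=\xi+b-\Pi\xi,\qquad b=\mathbf g-\Pi\mathbf g.$$

The vector $b$ is nonrandom, and $\max_i|b_i|\to0$ by uniform continuity. By (1.3), $\mathcal E|\Pi\xi|^2\le\|c\|\sqrt n$. Hence

$$n^{-1}|R-\xi|^2\xrightarrow{P}0,\qquad \hat c_j(R)\xrightarrow{P}c_j\quad\text{for each }j.\tag{2.3}$$

**Proof of Theorem 2.1.** Consider the Bartlett forms

$$Q_\ell(y)=\sum_{|j|<\ell}(1-|j|/\ell)\hat c_j(y)=y^\top\Gamma_\ell y.$$

The symmetric matrix $\Gamma_\ell$ is nonnegative definite, with norm at most $\ell/n$. Therefore

$$Q_\ell(R)\ge Q_\ell(\xi)+2\xi^\top\Gamma_\ell b-2\xi^\top\Gamma_\ell\Pi\xi.$$

By (1.3), $\mathcal E|\xi^\top\Gamma_\ell b|\le C\ell n^{-1/2}$, and by the Cauchy–Schwarz inequality, $\mathcal E|\xi^\top\Gamma_\ell\Pi\xi|\le C\ell n^{-1/4}$. The sums of these bounds over $\ell\le L_n$ tend to $0$. With (2.2), this gives, uniformly in $\ell\le L_n$,

$$Q_\ell(R)\ge q_\ell-o_P(1),\qquad q_\ell=\sum_{|j|<\ell}(1-|j|/\ell)c_j.$$

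Since $c_j\le0$ for $j\ne0$, we have $q_\ell\downarrow\tau^2$ as $\ell\to\infty$. Also $Q_\ell(R)\xrightarrow{P}q_\ell$ for fixed $\ell$, by (2.3). It follows that $\min_{\ell\le L_n}Q_\ell(R)\xrightarrow{P}\tau^2$, and so

$$0\le\hat s:=\tfrac12\Big[Q_1(R)-\min_{\ell\le L_n}Q_\ell(R)\Big]\xrightarrow{P}\sum_{j\ge1}|c_j|.$$

For $J\ge0$ put $\hat s_J=\min\{\hat s,\sum_{j=1}^J|\hat c_j(R)|\}$. Define $\tilde c_0=\hat c_0(R)$ and $\tilde c_{\pm j}=\hat s_{j-1}-\hat s_j$ for $j\ge1$. Then $\tilde c_j\xrightarrow{P}c_j$ for each $j$, while

$$\sum_{j>J}|\tilde c_j|\le\hat s-\hat s_J\xrightarrow{P}\sum_{j>J}|c_j|.$$

Letting $J\to\infty$ proves (2.1). Since $|\rho_n(j)|\le1$, we may take $\hat v_n=\sum_j\tilde c_j\rho_n(j)$. ■

## 3 Studentization under Positive Association

Let $r_n$ be $n$ minus the number of distinct points among $x_{n1},\dots,x_{nn}$. This is the classical number of degrees of freedom for pure error.

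**Assumptions (A)**

(A1) $\max_iw_{ni}^2/W_n\to0$.

(A2) For each $j$, $\rho_n(j)$ has a limit $\rho(j)$.

Under (A2), $\rho(j)=\int e^{\mathrm ij\lambda}\mu(d\lambda)$ for a unique probability measure $\mu$ on the circle, the *regression spectrum* of Grenander (1954).

**Comments on the assumptions**

(a) Every array of weights satisfies (A2) along a subsequence.

(b) Let $x_{ni}=i/n$, and let $w_{ni}$ be proportional to $K((x-i/n)/h_n)$. Here $0<x<1$, $K\not\equiv0$ is continuous with compact support, $h_n\to0$ and $nh_n\to\infty$. Then (A1)–(A2) hold, $r_n=0$, and $\mu$ is the point mass at $0$. The same is true of the weights $w_{ni}=1/n$.

(c) If the design points in the kernel example are visited in another order, so that the smallest gap between indices with nonzero weight tends to infinity, then $\mu$ is uniform.

(d) By the standard properties of Fejér means, $\mu$ has a bounded density if and only if the nonnegative functions

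$$\phi_L(\lambda)=\sum_{|j|<L}(1-|j|/L)\rho(j)e^{\mathrm ij\lambda}$$

are bounded uniformly in $L$ and $\lambda$.

**Theorem 3.1.** Under (A1)–(A2), Studentization is possible over $\mathcal P^+$ if and only if

$$r_n\to\infty\quad\text{or}\quad\mu\text{ has a bounded density}.\tag{3.1}$$

In particular, it is impossible for the ordinary kernel estimate in Comment (b). It becomes possible after the reordering in Comment (c), or with a number of replicates that diverges arbitrarily slowly.

The theorem rests on two propositions. The second applies to all confidence intervals, whether or not they use a variance estimate. Let $P_0$ be the law of independent $N(0,1)$ r.v.s $\zeta_i$. Let $\mathcal P_0\subset\mathcal P^+$ consist of the laws of

$$\xi_i=\zeta_i+a(\eta_i-\mathcal E\eta_i),\tag{3.2}$$

where $a\ge0$, and $\{\eta_i\}$ is a stationary, finitely dependent, PA sequence of zeros and ones, independent of $\{\zeta_i\}$. Write $m_n(g)=\sum_iw_{ni}g(x_{ni})=\mathcal Eg_n$.

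**Proposition 3.1.** Under (A2) and (3.1), Studentization is possible over $\mathcal P^+\cup\mathcal P^-$.

**Proposition 3.2.** Assume (A1)–(A2), and suppose that (3.1) fails. Let $0<\alpha<1/2$, and let $I_n$ be closed intervals, computed from the data, such that

$$\liminf P(m_n(g)\in I_n)\ge1-\alpha\tag{3.3}$$

in each of the following cases:

(i) $g\in C(S)$ and the error law is $P_0$;

(ii) $g$ is a polynomial and the error law is in $\mathcal P_0$.

Then the functions $g$ for which the length $|I_n|$ is $O_P(\sqrt{W_n})$ under $P_0$ form a set of the first category in $C(S)$.

**Proof of Theorem 3.1.** Sufficiency is Proposition 3.1. Conversely, let $\hat\sigma_n$ be as in Definition 1.2. Every law in $\mathcal P_0$ has $v_n\ge1$. By Chebyshev's inequality, the intervals $g_n\pm3\hat\sigma_n$ therefore satisfy (3.3) with $\alpha=1/4$. Under $P_0$ their length is $O_P(\sqrt{W_n})$ for every $g$. If (3.1) failed, Proposition 3.2 would contradict Baire's theorem. ■

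**Proof of Proposition 3.1.** Suppose first that $\mu$ has a bounded density. With $L=L_n$, put

$$Q(y)=\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)\rho(j)\hat c_j(y)=\frac1{2\pi n}\int_{-\pi}^{\pi}\Big|\sum_ty_te^{\mathrm it\lambda}\Big|^2\phi_L(\lambda)\,d\lambda.\tag{3.4}$$

By Comment (d), $\sqrt Q$ is a seminorm bounded by $C|y|/\sqrt n$. Thus $\sqrt{Q(R)}-\sqrt{Q(\xi)}\xrightarrow{P}0$ by (2.3). By (2.2), $Q(\xi)\xrightarrow{P}\sum_j\rho(j)c_j=\lim v_n$. Take $\hat v_n=Q(R)$.

Suppose next that $r_n\to\infty$, and let $L=\lceil\log r_n\rceil$. There are at least $r_n/2$ disjoint pairs $s_k<t_k$ with $x_{ns_k}=x_{nt_k}$. Discard those with $t_k>n-2L$, leaving $m\ge r_n/2-2L$ pairs. Put $h_k=t_k-s_k$ and

$$d_k=Y_{nt_k}-Y_{ns_k}=\xi_{t_k}-\xi_{s_k}.$$

Set $\tilde c_j=0$ for $|j|\ge L$, and for $0\le j<L$ define

$$\tilde c_{\pm j}=\frac1m\sum_{u=0}^{L-1}\ \sum_{k:\,h_k\text{ divides }u}d_kY_{n,t_k+j+u}.\tag{3.5}$$

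The summand has expectation $c_{j+u}-c_{j+u+h_k}$. For fixed $k$, these expectations telescope to $c_j-c_{j+u_k}$, where $u_k$ is the least multiple of $h_k$ that is at least $L$. Hence

$$\sum_{0\le j<L}|\mathcal E\tilde c_j-c_j|\le\sum_{j\ge L}|c_j|\to0.$$

For fixed $j$ and $u$, the inner sum in (3.5) consists of two sums covered by Lemma 2.1 and the sum of the terms $d_kg(x_{n,t_k+j+u})$. The last sum has variance at most $Cm$, by (1.3). Therefore

$$\sum_{0\le j<L}\mathcal E|\tilde c_j-\mathcal E\tilde c_j|\le CL^2(m^{-\gamma}+m^{-1/2})\to0.$$

So (2.1) holds, and we conclude as in Theorem 2.1. ■

For Proposition 3.2 we need PA sequences that are usually zero but contribute a large variance.

**Lemma 3.1.** Assume (A2). Let $\emptyset\ne J\subset\{1,\dots,L\}$ and $0<p\le1/2$. Let $\chi_s$, $s\in\mathbb Z$, be independent Bernoulli r.v.s with mean $p/L$, and put $\eta_i=\max_{t\in J}\chi_{i-t}$. Then:

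(i) $\{\eta_i\}$ is stationary, PA and $L$-dependent, $\mathcal E\eta_i\le p$, and

$$v(\eta):=\sum_j\rho(j)Cov(\eta_0,\eta_j)\ge\frac p{4L}\sum_{s,t\in J}\rho(s-t).\tag{3.6}$$

(ii) If $\mu$ has no bounded density, then, for fixed $p$, a suitable choice of $L$ and $J$ makes $v(\eta)$ arbitrarily large.

**Proof.** (i) Only (3.6) needs proof. With $q=p/L$, the covariance of $\eta_i$ and $\chi_s$ is $q(1-q)^{\#J}$ if $i-s\in J$, and $0$ otherwise. Bessel's inequality for the standardized $\chi_s$ gives

$$Var\Big(\sum_iw_{ni}\eta_i\Big)\ge q(1-q)^{2L}\sum_s\Big(\sum_{t\in J}w_{n,s+t}\Big)^2\ge\frac q4W_n\sum_{s,t\in J}\rho_n(s-t).$$

Divide by $W_n$ and pass to the limit.

(ii) Consider the seminorm $N(y)=(\sum_{s,t}y_s\bar y_t\rho(s-t))^{1/2}$ on $\mathbb C^L$. If the right side of (3.6) were bounded, there would be a $K$ such that $N(y)\le K\sqrt L$ for all $L$ and all $y\in\{0,1\}^L$. By convexity the bound would hold on $[0,1]^L$. The vector $y_t=e^{\mathrm it\lambda}$ is a combination of four vectors in $[0,1]^L$ with coefficients $\pm1,\pm\mathrm i$. Thus $\phi_L(\lambda)=N(y)^2/L\le16K^2$, contrary to Comment (d). ■

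**Proof of Proposition 3.2.** We use a category argument, in the spirit of Le Cam and Schwartz (1960). Choose $\varepsilon>0$ with $\alpha+3\varepsilon<1-\alpha$. For $M=1,2,\dots$, let $F_M$ be the set of $g\in C(S)$ such that, with error law $P_0$,

$$P\big(m_n(g)\in I_n,\ |I_n|\le M\sqrt{W_n}\big)\ge1-\alpha-\varepsilon\quad\text{for all }n\ge M.\tag{3.7}$$

By case (i) of (3.3), the set in the proposition is contained in $\bigcup_MF_M$.

Each $F_M$ is closed. Indeed, fix $n$ and let $g^{(k)}\to g$ uniformly. The Gaussian laws of the data converge in total variation. Since $I_n$ is closed, $\limsup_k\mathbf 1\{m_n(g^{(k)})\in I_n\}\le\mathbf 1\{m_n(g)\in I_n\}$ at every data vector. The reverse Fatou lemma then carries (3.7) to the limit.

It remains to show that $F_M$ has empty interior. Otherwise, by the Weierstrass theorem, it contains a closed ball of some radius $a>0$ about a polynomial $g^*$. Choose $r\ge1$ such that $r_n\le r$ for infinitely many $n$. By Lemma 3.1 with $p=\varepsilon/(2r)$, choose $\{\eta_i\}$ with $v(\eta)$ so large that

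$$P\big(|N(0,a^2v(\eta))|\le M\big)<\varepsilon.$$

Generate the data from $g^*$ and the errors (3.2). Neither depends on $n$.

Put $X_n=a\sum_iw_{ni}(\eta_i-\mathcal E\eta_i)$. The summands of $X_n/\sqrt{W_n}$ are $L$-dependent, are uniformly small by (A1), and have a bounded sum of variances. The variance of their sum tends to $a^2v(\eta)$. The central limit theorem for finitely dependent arrays (Orey (1958)) therefore gives

$$P\big(|X_n|\le M\sqrt{W_n}\big)\le\varepsilon\quad\text{for large }n.\tag{3.8}$$

Now take $n\ge M$ with $r_n\le r$. At most $2r$ indices belong to repeated design points. With probability at least $1-\varepsilon$, the $\eta_i$ vanish at all these indices. On that event, $a(\eta_i-\mathcal E\eta_i)$ takes equal values at equal design points. By Tietze's theorem there is then an $h\in C(S)$, depending on $\eta_1,\dots,\eta_n$, with

$$\sup|h|\le a,\qquad h(x_{ni})=a(\eta_i-\mathcal E\eta_i),\quad1\le i\le n.$$

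Conditionally on such values of the $\eta_i$, the data follow (1.1) with regression function $g^*+h\in F_M$ and error law $P_0$. Moreover, $m_n(g^*+h)=m_n(g^*)+X_n$.

By (3.7), with unconditional probability at least $1-\alpha-2\varepsilon$, the interval $I_n$ contains $m_n(g^*)+X_n$ and has length at most $M\sqrt{W_n}$. If also $|X_n|>M\sqrt{W_n}$, it misses $m_n(g^*)$. Hence, by (3.8),

$$P(m_n(g^*)\in I_n)\le\alpha+3\varepsilon<1-\alpha$$

for infinitely many $n$. This contradicts case (ii) of (3.3). ■

**Remark 3.1.** No rate of divergence can be added to Proposition 3.2: by (1.3), the intervals $g_n\pm b_n\sqrt{W_n}$ have coverage tending to $1$ whenever $b_n\to\infty$. Also, any known modulus of continuity of $g$ removes the obstruction. It supplies known numbers $\omega_n\to0$ bounding the coordinates of $\mathbf g-\Pi\mathbf g$. Since $\phi_L\le L$, the argument following (3.4) then works for every $\mu$, if $L\to\infty$, $L\le L_n$ and $L\omega_n^2\to0$.

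## 4 Minimax Rates and Adaptation

For the weights in Comment (b), $v_n\to\tau^2$. We now ask how accurately $\tau^2$ can be estimated under quantitative assumptions. Fix $B>0$, let $0<\beta\le1$ and $\theta>0$, and put $u(\ell)=\sum_{j\ge\ell}|c_j|$.

**Assumptions (B)**

(B1) $S=[0,1]$, $x_{ni}=i/n$, and $\mathcal E\xi_1^4\le B$.

(B2) $|g(x)-g(y)|\le B|x-y|^\beta$ for all $x,y\in S$.

(B3) $u(\ell)\le B\ell^{-\theta}$ for all $\ell\ge1$.

Let $\mathcal M^\pm(\beta,\theta)$ be the class of pairs, consisting of a function $g$ and a law in $\mathcal P^\pm$, that satisfy (B1)–(B3). Call $n^{-\kappa}$ a *lower bound* over a class $\mathcal M$ if, for some $\varepsilon>0$ and all large $n$, every statistic $T_n$ satisfies

$$\sup_{\mathcal M}P(|T_n-\tau^2|\ge\varepsilon n^{-\kappa})\ge1/4.$$

Call it the *minimax rate* if, in addition, $T_n-\tau^2=O_P(n^{-\kappa})$ uniformly over $\mathcal M$ for some statistics $T_n$. Set

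$$\kappa_0=\frac{2\beta\theta}{2\beta+\theta+1},\qquad\kappa^-(\beta,\theta)=\min\Big\{\kappa_0,\frac\theta{2\theta+1}\Big\},\qquad\kappa^+(\beta,\theta)=\min\Big\{\kappa_0,\frac\theta{2\theta+3}\Big\}.$$

**Theorem 4.1** *(minimax rates).* The minimax rate over $\mathcal M^\pm(\beta,\theta)$ is $n^{-\kappa^\pm(\beta,\theta)}$.

The exponent $\theta/(2\theta+1)$ is the classical one of spectral estimation (Parzen (1957)). The trend slows the rate exactly when $\beta<1/4$ under PA, and exactly when $\beta<(\theta+1)/(4\theta)$ under NA.

**Theorem 4.2** *(adaptation).* (i) There is an estimate $\hat\tau^2$, not depending on $B$, $\beta$ or $\theta$, such that, uniformly over each $\mathcal M^-(\beta,\theta)$,

$$\hat\tau^2-\tau^2=O_P\Big(n^{-\kappa_0}+(n^{-1}\log^2n)^{\theta/(2\theta+1)}\Big).$$

(ii) If $\beta_1\le\beta_2$ and $\theta_1\ge\theta_2$, the minimax rate over $\mathcal M^+(\beta_1,\theta_1)\cup\mathcal M^+(\beta_2,\theta_2)$ is $n^{-\kappa^+(\beta_1,\theta_2)}$.

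For example, the classes with $(\beta,\theta)=(1/8,5)$ and $(1/4,1)$ both have rate $n^{-1/5}$, under either sign. Over their union the rate is still $n^{-1/5}$ under NA, but only $n^{-1/9}$ under PA.

In the construction of the estimates, the scales $\ell,m,s,L$ range over $1,2,4,\dots$. For $\ell\le n/2$, form $k=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$ consecutive blocks of $2\ell$ indices. Let $H_b(y)$ be the sum of $y_i$ over the first half of block $b$ minus the sum over its second half, divided by $\sqrt{2\ell}$. Put

$$A_\ell(y)=\frac1k\sum_{b=1}^kH_b(y)^2,\qquad D(\ell,m)=\frac{mA_m(Y)-\ell A_\ell(Y)}{m-\ell}\quad(\ell<m\le n/2).$$

Here $A_\ell(Y)$ is the block difference estimate used by Wu and Zhao (2007), and $D(\ell,2\ell)$ corrects its bias in the manner of Politis and Romano (1995). With $z_m=\sqrt{m/n}\,\log n$, define

$$U_m=\max_{\ell<m}\{2D(\ell,m)-D(\ell,2\ell)\},\qquad\hat\tau^2=\min_{2\le m\le n/2}(U_m+6z_m).\tag{4.1}$$

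Penalized comparison of scales goes back to Lepski (1990). The form (4.1) is designed for two unknown biases, one decreasing and one increasing with the scale. Finally, let $\omega$ be the modulus of continuity of $g$, and put $t_\ell=\ell\,\omega(\ell/n)^2$.

**Proposition 4.1.** (i) Let $\nu=1$ under NA and $\nu=3$ under PA. Uniformly over $\mathcal M^\pm(\beta,\theta)$ and $\ell\le n/4$,

$$\mathcal E|D(\ell,2\ell)-\tau^2|\le C\Big(\ell^{-\theta}+\ell^{1+2\beta}n^{-2\beta}+\sqrt{\ell^\nu/n}\Big).$$

(ii) Assume only (B1), $g\in C(S)$ and a law in $\mathcal P^-$. For $n\ge8$, with probability at least $1-C/\log n$, where $C$ depends only on $B$,

$$|\hat\tau^2-\tau^2|\le23\min_{L\le n/8}\{u(L)+t_{4L}+z_{4L}\}.$$

**Proposition 4.2.** The following are lower bounds:

(i) $n^{-\kappa_0}$ over $\mathcal M^-(\beta,\theta)$, and also over the part of $\mathcal M^+(\beta,\theta)$ in which either $g=0$ or the errors are independent;

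(ii) $n^{-\theta/(2\theta+1)}$ over $\mathcal M^-(\beta,\theta)$;

(iii) $n^{-\theta/(2\theta+3)}$ over $\mathcal M^+(\beta,\theta)$.

**Proof of Theorems 4.1 and 4.2.** If $\ell\asymp n^{\kappa^\pm/\theta}$, all terms in Proposition 4.1(i) are $O(n^{-\kappa^\pm})$. With Proposition 4.2, this proves Theorem 4.1. Theorem 4.2(i) follows from Proposition 4.1(ii) with

$$L\asymp\min\{n^{\kappa_0/\theta},(n/\log^2n)^{1/(2\theta+1)}\}.$$

The union in Theorem 4.2(ii) lies in $\mathcal M^+(\beta_1,\theta_2)$, which gives the upper bound. It contains every member of that class with $g=0$ or with independent errors, so Proposition 4.2(i) applies with $(\beta_1,\theta_2)$. Proposition 4.2(iii), applied with $(\beta_2,\theta_2)$, supplies the other term. ■

Three lemmas are used in proving the propositions.

**Lemma 4.1.** Under (B1), put $a_\ell=\mathcal EA_\ell(\xi)$ and $\bar D(\ell,m)=(ma_m-\ell a_\ell)/(m-\ell)$.

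(i) There are numbers $f_s$ with $|f_s|\le4u(s)$ such that

$$\bar D(\ell,m)=\tau^2+\sum_{\ell\le s<m}\frac s{m-\ell}f_s.\tag{4.2}$$

The weights in (4.2) add up to $1$. Under NA, $0\le f_s\le2f_\ell$ whenever $s\ge\ell$.

(ii) There are r.v.s $Z_\ell$ with $\mathcal EZ_\ell^2\le4\|c\|\ell/n$ such that, with $\varepsilon_\ell=|A_\ell(\xi)-a_\ell|+Z_\ell^2$,

$$-t_\ell-2\varepsilon_m-\varepsilon_\ell\le D(\ell,m)-\bar D(\ell,m)\le2t_m+2\varepsilon_m+\varepsilon_\ell.\tag{4.3}$$

**Proof.** (i) We have

$$V(s):=Var(\xi_1+\dots+\xi_s)=s\tau^2-2\sum_{j\ge1}\min(j,s)c_j,\qquad a_s=\frac{4V(s)-V(2s)}{2s}.$$

Consequently $2a_{2s}-a_s=\tau^2+f_s$, where

$$f_s=2e_s-e_{2s},\qquad e_s=-2\sum_{j>s}\min(j/s-1,1)c_j.$$

Multiplying by $s$ and summing over the scales gives (4.2). The $e_s$ have one sign, their absolute values are nonincreasing, and $|e_s|\le2u(s)$. Under NA they are nonnegative, so $e_s\le f_s\le2e_s$. The assertions follow.

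(ii) The linear forms $H_b$ are orthonormal. By (1.3), we may therefore write

$$A_\ell(Y)=A_\ell(\xi)+A_\ell(\mathbf g)+2\sqrt{A_\ell(\mathbf g)}\,Z_\ell,\qquad\mathcal EZ_\ell^2\le\|c\|/k.$$

The cross term is at most $A_\ell(\mathbf g)+Z_\ell^2$ in absolute value, and $A_\ell(\mathbf g)\le t_\ell/2$. Thus $-\varepsilon_\ell\le A_\ell(Y)-a_\ell\le t_\ell+\varepsilon_\ell$. Now use $m/(m-\ell)\le2$ and $\ell/(m-\ell)\le1$. ■

**Lemma 4.2.** (i) Under NA and (B1), $Var\,A_\ell(\xi)\le C\ell/n$.

(ii) Under PA, (B1) and (B3), $\mathcal E|A_\ell(\xi)-a_\ell|\le C(\ell^{-\theta}+\sqrt{\ell^3/n})$.

In both cases $C$ depends only on $B$.

**Proof.** (i) Write $H_b(\xi)^2=(X_b-X_b')^2/2$, where $X_b,X_b'$ are the half-block sums divided by $\sqrt\ell$. The expectation of a convex function of a sum of NA r.v.s is at most that for independent r.v.s with the same marginals (Shao (2000), Theorem 1). Hence $\mathcal EX_b^4\le3B$, and likewise for $X_b'$. Let

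$$\Psi(x,y)=\tfrac12(x+y)|x+y|+x|x|+y|y|.$$

Its partial derivatives, $|x+y|+2|x|$ and $|x+y|+2|y|$, are at least $|x-y|$. So $\Psi$ and $\Psi+(x-y)^2/2$ are both coordinatewise nondecreasing, and both are bounded in absolute value by $C(x^2+y^2)$. The values of either function on different blocks are nonpositively correlated, so their average has variance at most $C/k$. The difference of the two averages is $A_\ell(\xi)$.

(ii) Write $H_b=H_b(\xi)$. By Minkowski's inequality, $\mathcal EH_b^4\le4B\ell^2$. Let $\psi(x)=\min(x^2,T^2)$ with $T^2=\ell^{2+\theta}$. Then

$$\mathcal E|H_b^2-\psi(H_b)|\le4B\ell^{-\theta},\qquad Var\,\psi(H_b)\le4B\ell^2.$$

Since $\psi$ is $2T$-Lipschitz, (1.4) gives

$$\sum_{b':\,|b'-b|\ge2}|Cov(\psi(H_b),\psi(H_{b'}))|\le8T^2u(\ell)\le8B\ell^2.$$

Thus $k^{-1}\sum_b\psi(H_b)$ has variance at most $C\ell^2/k\le C\ell^3/n$, and the bound follows. ■

**Proof of Proposition 4.1.** Part (i) follows from Lemmas 4.1 and 4.2, because $\|c\|\le\sqrt B+2B$ and $t_\ell\le B^2\ell^{1+2\beta}n^{-2\beta}$.

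(ii) Under NA, $\|c\|=2c_0-\tau^2\le2\sqrt B$. The inequalities of Chebyshev and Markov give

$$P(\varepsilon_\ell>z_\ell)\le\frac C{\log^2n}+\frac{C\sqrt{\ell/n}}{\log n}.$$

Hence, with probability at least $1-C/\log n$, we have $\varepsilon_\ell\le z_\ell$ at all scales. Work on this event, fix $L\le n/8$, and put $\Delta=u(L)+t_{4L}+z_{4L}$. By (4.3),

$$|D(\ell,m)-\bar D(\ell,m)|\le3\Delta\qquad(\ell<m\le4L).\tag{4.4}$$

We first bound $\hat\tau^2$ from below. By (4.2), $\bar D(\ell,m)\ge\tau^2$ always. If $m\le4L$, the choice $\ell=m/2$ in (4.1) gives $U_m\ge D(m/2,m)\ge\tau^2-3\Delta$. If $m>4L$, choose $\ell=L$. The left inequality in (4.3) does not involve $t_m$, so

$$U_m\ge2(\tau^2-\Delta-3z_m)-(\tau^2+7\Delta)=\tau^2-9\Delta-6z_m.$$

Therefore $\hat\tau^2\ge\tau^2-9\Delta$.

For the upper bound take $m=4L$ and any $\ell<m$. In (4.2), the scales $s<L$ have total weight at most $1/4$ and satisfy $f_s\le2f_\ell$. The other scales satisfy $f_s\le4\Delta$. Hence

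$$2\bar D(\ell,m)-\bar D(\ell,2\ell)\le2(\tau^2+f_\ell/2+4\Delta)-(\tau^2+f_\ell)=\tau^2+8\Delta.$$

By (4.4), $U_{4L}\le\tau^2+17\Delta$, and so $\hat\tau^2\le\tau^2+23\Delta$. ■

For the lower bounds, $\ell$ is any positive integer, and $a^2=\ell^{-1-\theta}/8$. Let $\{G_i\}$ be a centered stationary Gaussian sequence with variance $1$, covariance $-a^2$ at lags $1,\dots,2\ell$, and covariance $0$ at larger lags. It exists because $4\ell a^2\le1/2$, which also places the eigenvalues of its covariance matrices in $[1/2,3/2]$. With $\zeta_i$ independent $N(0,1)$ r.v.s, independent of $\{G_i\}$, put

$$\bar\zeta_i=\ell^{-1/2}\sum_{t=1}^\ell\zeta_{i+t},\qquad\Phi_i=\frac a\ell\sum_{t=1}^\ell\tanh\bar\zeta_{i+t}.$$

The sequence $\{\Phi_i\}$ is centered, stationary, $2\ell$-dependent and PA. Nevertheless, it can be added to $\{G_i\}$ without destroying negative association.

**Lemma 4.3.** Both $\{G_i\}$ and $\{G_i+\Phi_i\}$ are NA. The long-run variance of $\{\Phi_i\}$ is at least $\ell^{-\theta}/C$, with an absolute constant $C$.

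**Proof.** We use Gaussian interpolation, as Pitt (1982) did for normal vectors. If $\mathbf N,\mathbf N'$ are independent standard normal vectors, and $F,H$ are smooth with bounded gradients, then (Houdré et al. (1998))

$$Cov(F(\mathbf N),H(\mathbf N))=\int_0^1\mathcal E\big\langle\nabla F(\mathbf N),\nabla H(t\mathbf N+\sqrt{1-t^2}\,\mathbf N')\big\rangle\,dt.\tag{4.5}$$

Represent finitely many $X_i=G_i+\Phi_i$ as functions of $\mathbf N$, with the $G_i$ linear in one group of coordinates and the $\zeta_i$ forming the other group. Everywhere $|\nabla\Phi_i|\le a$, and $\Phi_i,\Phi_j$ depend on disjoint coordinates when $|i-j|>2\ell$. Thus, for $i\ne j$ and all $y,y'$,

$$\langle\nabla X_i(y),\nabla X_j(y')\rangle=Cov(G_i,G_j)+\langle\nabla\Phi_i(y),\nabla\Phi_j(y')\rangle\le0.$$

By the chain rule, (4.5) is nonpositive for smooth nondecreasing functions, with bounded gradients, of disjoint sets of the $X_i$. The $X_i$ have a joint density, so mollification extends this to all bounded nondecreasing functions. The same argument applies with $\Phi_i$ omitted.

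The $\bar\zeta_i$ are standard normal, with nonnegative correlations whose sum over all lags is $\ell$. The Hermite expansion gives

$$Cov(\tanh\bar\zeta_0,\tanh\bar\zeta_j)\ge b^2Cov(\bar\zeta_0,\bar\zeta_j),\qquad b=\mathcal E(\zeta_0\tanh\zeta_0)>0.$$

Taking moving averages preserves the long-run variance, so that of $\{\Phi_i\}$ is at least $a^2b^2\ell$. ■

**Proof of Proposition 4.2.** We use Le Cam's two-point bound. Suppose that two laws of the data are at total variation distance at most $1/2$, and that each is a mixture over members of the class sharing one value of $\tau^2$. Then every statistic errs by at least half the difference of the two values, with probability at least $1/4$ in the worst case. It is enough to verify (B1)–(B3) with some constant, independent of $n$, in place of $B$, because $g$ and the errors can then be multiplied by a small constant.

(i) Take $\ell=\lceil n^{2\beta/(2\beta+\theta+1)}\rceil$. Let $h$ be the random piecewise linear function with $h(i/n)=\Phi_i$ for $0\le i\le n$. Since $|\Phi_i|\le a$ and $|\Phi_{i+1}-\Phi_i|\le2a/\ell$, every realization satisfies

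$$|h(x)-h(y)|\le2a\min(1,n|x-y|/\ell)\le2a(n/\ell)^\beta|x-y|^\beta\le|x-y|^\beta.$$

The law of the data with $g=0$ and errors $G_i+\Phi_i$ is exactly the mixture, over $h$, of the laws with $g=h$ and errors $G_i$. Both error sequences are NA and have bounded fourth moments. Their covariances are at most $2a^2$ in absolute value at lags $1,\dots,2\ell$, and vanish at larger lags, which gives (B3). By Lemma 4.3, their long-run variances differ by at least $\ell^{-\theta}/C\asymp n^{-\kappa_0}$.

For the PA assertion, replace the $G_i$ by independent $N(0,1)$ r.v.s.

(ii) Take $g=0$ and $\ell=\lceil n^{1/(2\theta+1)}\rceil$, and compare $\{G_i\}$ with $P_0$. The long-run variances differ by $\ell^{-\theta}/2$. Let $1+\lambda_i$ be the eigenvalues of the covariance matrix of $(G_1,\dots,G_n)$. As $|\lambda_i|\le1/2$, the Kullback–Leibler divergence is

$$\tfrac12\sum_i[\lambda_i-\log(1+\lambda_i)]\le\tfrac12\sum_i\lambda_i^2\le2n\ell a^4\le\tfrac1{32}.$$

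Pinsker's inequality bounds the total variation distance by $1/8$.

(iii) Take $\ell=\lceil n^{1/(2\theta+3)}\rceil$, and construct $\{\eta_i\}$ as in Lemma 3.1 with $L=\ell$, $J=\{1,\dots,\ell\}$ and $p=\ell/(4n)$. Let $g=0$ and

$$\xi_i=\zeta_i+p^{-1/4}(\eta_i-\mathcal E\eta_i),$$

with $\{\eta_i\}$ independent of $\{\zeta_i\}$. These errors are PA and have bounded fourth moments. Their covariances are at most $\sqrt p$ at lags $1,\dots,\ell$, and vanish at larger lags. Since $\ell\sqrt p\asymp\ell^{-\theta}$, (B3) holds. Inequality (3.6) for equal weights, where $\rho\equiv1$, gives $\tau^2\ge1+\ell\sqrt p/4$.

The r.v.s $\eta_1,\dots,\eta_n$ involve at most $2n$ of the $\chi_s$, each with mean $1/(4n)$. They therefore all vanish with probability at least $1/2$. On that event, the data equal those generated by the constant function $g=-p^{-1/4}\mathcal E\eta_1$ and the errors $\zeta_i$, for which $\tau^2=1$. The two laws of the data are thus at distance at most $1/2$, and their long-run variances differ by at least $n^{-\theta/(2\theta+3)}/C$. ■

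## References

Bulinski, A., and Shashkin, A. (2007). *Limit Theorems for Associated Random Fields and Related Systems*. World Scientific, Singapore.

Chan, K.W. (2022). Optimal difference-based variance estimators in time series: A general framework. *Annals of Statistics* **50**, 1376–1400.

Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Annals of Mathematical Statistics* **25**, 252–272.

Houdré, C., Pérez-Abreu, V., and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *Journal of Fourier Analysis and Applications* **4**, 651–668.

Le Cam, L., and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* **31**, 140–150.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35**, 454–466.

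Müller, U.K. (2007). A theory of robust long-run variance estimation. *Journal of Econometrics* **141**, 1331–1352.

Opsomer, J., Wang, Y., and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statistical Science* **16**, 134–153.

Orey, S. (1958). A central limit theorem for $m$-dependent random variables. *Duke Mathematical Journal* **25**, 543–546.

Parzen, E. (1957). On consistent estimates of the spectrum of a stationary time series. *Annals of Mathematical Statistics* **28**, 329–348.

Peligrad, M., and Suresh, R. (1995). Estimation of variance of partial sums of an associated sequence of random variables. *Stochastic Processes and their Applications* **56**, 307–319.

Peligrad, M., and Utev, S. (1997). Central limit theorem for linear processes. *Annals of Probability* **25**, 443–456.

Pitt, L.D. (1982). Positively correlated normal variables are associated. *Annals of Probability* **10**, 496–499.

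Politis, D.N., and Romano, J.P. (1995). Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis* **16**, 67–103.

Pötscher, B.M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* **70**, 1035–1065.

Robinson, P.M. (1997). Large-sample inference for nonparametric regression with dependent errors. *Annals of Statistics* **25**, 2054–2083.

Roussas, G.G. (2001). Fixed design regression under association. In *Selected Proceedings of the Symposium on Inference for Stochastic Processes*. IMS Lecture Notes – Monograph Series **37**.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability* **13**, 343–356.

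Wang, L., Brown, L.D., Cai, T.T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* **36**, 646–664.

Wu, W.B., and Zhao, Z. (2007). Inference of trends in time series. *Journal of the Royal Statistical Society Ser. B* **69**, 391–410.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
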